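# Lie algebras and groups of symmetry-free local quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circuits of local gates are known to generate the unitary, orthogonal, matchgate and Clifford groups, and the symplectic group has recently joined this list. We ask whether other families are still missing. We first prove that, for arbitrary one- and two-qubit Hamiltonians without a common symmetry, every simple factor of the dynamical Lie algebra is unitary, orthogonal, symplectic or free-fermionic. The only exception is a spin-3/2 algebra on an isolated pair of qubits. The generators need not be Pauli strings or translationally invariant, and their connectivity is arbitrary. We then obtain the same list for $k$-local Hamiltonians on qudits, up to factors of bounded dimension. Finally, we treat arbitrary discrete or continuous sets of $k$-qubit gates. On sufficiently many qubits, a group that they generate and that preserves no orthogonal or tensor decomposition is unitary, orthogonal or symplectic, or lies in the matchgate group, the Clifford group or the symmetry group of a simplex.

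## I. Introduction

Much of the behavior of a quantum circuit architecture is fixed by the group that its gates generate. This group decides which states can be reached. It is also the limit to which deep random circuits converge, and it controls the variance of variational loss functions [1, 2]. In practice, a short list of groups accounts for nearly all symmetry-free architectures in the literature.

García-Martín, Braccia and Cerezo [3] pointed out that the compact symplectic group had been largely left out of this list, and showed that simple nearest-neighbor gates generate it. Studies of random circuits now commonly treat five families: unitary, orthogonal, symplectic, matchgate and Clifford [4, 5]. This raises the question of what else has been left out. Irreducibility alone allows many further candidates. Every compact simple Lie algebra has irreducible representations whose dimension is a power of two, and so does every finite simple group of Lie type in characteristic two.

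Existing classifications restrict either the gates or their placement. Lie algebras generated by Pauli strings are now completely understood [6–9], by methods that rest on the binary structure of the Pauli group. For general Hamiltonians, there are tables of irreducible subalgebras for small systems, together with symmetry tests for universality [10]. The classification of general gate sets was posed in Ref. [11]. It has been studied for Clifford gates [12], for extensions of a given large group [13, 14], and for gates that can be placed on every tuple of qudits [15]. The last assumption excludes both matchgate chains and the architecture of Ref. [3].

In this work, we assume only that each gate acts on few sites and that the gates have no common symmetry. We begin with two-qubit Hamiltonians, for which we obtain an exact classification at every system size. We then extend it to any fixed locality and local dimension. Finally, we allow discrete gates and finite groups. No further family appears, with the possible exception of one family of permutation groups.

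Our starting point is that an operator with few eigenvalues constrains the highest weight of a representation. This idea goes back to Serre and was developed in Refs. [16, 17], where the resulting lists contain many infinite families. We remove these using the arithmetic of multiplicities and dimensions in a tensor product. For discrete gates, we combine an Aschbacher-type reduction [18] with the classification of characters of prime-power degree [19–21], and then use locality to eliminate candidates. Only this last part depends on the classification of finite simple groups.

## II. Preliminaries

Let $\mathcal H=(\mathbb C^q)^{\otimes n}$ and $d=q^n$, with $q=2$ unless stated otherwise. An operator is *supported* on a set of sites if it acts as the identity on the others. It is *$k$-local* if it is supported on at most $k$ sites, which need not be adjacent.

Given a set $\mathcal G$ of traceless Hermitian generators, the circuits $\prod_l e^{i\theta_lH_l}$ with $H_l\in\mathcal G$ have the dynamical Lie algebra
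$$\mathfrak g={\rm span}_{\mathbb R}\langle i\mathcal G\rangle_{\rm Lie}.$$
We call $\mathcal G$ *symmetry-free* if only scalars commute with all its elements. In that case $\mathfrak g$ is semisimple, and after a unitary change of basis
$$\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_l,\qquad \mathcal H=V_1\otimes\dots\otimes V_l, \tag{1}$$
where $\mathfrak g_i$ is simple and acts irreducibly on $V_i$. We call the pairs $(\mathfrak g_i,V_i)$ the *factors* of $\mathfrak g$.

A factor is *standard* if it is unitarily equivalent to $\mathfrak{su}(r)$, $\mathfrak{so}(r)$ or $\mathfrak{sp}(r/2)$ acting on $\mathbb C^r$, or to $\mathfrak{so}(r)$ in a spin or half-spin representation. We write $\mathfrak{spin}(r)$ for this last, free-fermionic, algebra.

All four types arise from nearest-neighbor Pauli generators on a line. The unitary and orthogonal cases are in Ref. [6], and the symplectic case is Theorem 1 of Ref. [3]. The operators $X_1$, $Z_j$ and $X_jX_{j+1}$ generate $\mathfrak{spin}(2n+1)$, and adding $X_n$ gives $\mathfrak{spin}(2n+2)$ for $n\ge2$. We call $\mathbb U(1)\,{\rm Spin}(2n+2)$ the *matchgate group*.

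## III. Two-qubit generators produce only four families

Our first result, proved in Appendix B, holds for every number of qubits.

**Theorem 1.** *Let $\mathcal G$ be a symmetry-free set of $2$-local generators on qubits. Then every factor of $\mathfrak g$ is either standard, or is $\mathfrak{su}(2)$ in its spin-$3/2$ representation on two physical qubits that no generator couples to the others.*

The exception does occur, since any algebra on two qubits is $2$-local. It disappears once the qubits are connected. As all standard algebras on qubits have Pauli bases, we obtain the following consequence.

**Corollary 1.** *If, in addition, $n\geq3$ and the interaction graph is connected, then $\mathfrak g$ is unitarily equivalent to a Lie algebra spanned by Pauli strings.*

Thus, no choice of the continuous parameters in the two-qubit Hamiltonians produces a new symmetry-free algebra.

## IV. Higher locality and qudits

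For larger $k$, we replace the case analysis by a statement about the prime factors of Weyl's dimension formula. Recall that the *vector-spinor* representation of $\mathfrak{so}(r)$ is the largest constituent of $\mathbb C^r\otimes S$, where $S$ is a spin or half-spin representation. Its dimension is $(r-1)\dim S$. The next result is proved in Appendix C.

**Proposition 1.** *Fix $q\ge2$ and $A>0$, and let $r$ be sufficiently large. Let $V$ be a nontrivial irreducible representation of $\mathfrak{su}(r)$, $\mathfrak{so}(r)$ or $\mathfrak{sp}(r/2)$. If $\dim V\le r^{Ar}$ and $\dim V$ has no prime factor above $q$, then $V$ is the defining representation or its dual, a spin or half-spin representation, or a vector-spinor representation.*

Locality supplies the bound on $\dim V$ and excludes the vector-spinor, as we show in Appendix D.

**Theorem 2.** *For all $k$ and $q$ there is a constant $C(k,q)$ such that, for every symmetry-free set of $k$-local generators on $n$ qudits, each factor of $\mathfrak g$ is standard or satisfies $\dim V_i\le C(k,q)$.*

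Bounded factors cannot be avoided, because any algebra on $k$ qudits is $k$-local. When $\mathfrak g$ is simple, Theorems 1 and 2 give a gap in its possible dimensions.

**Corollary 2.** *Let $\mathcal G$ be a symmetry-free set of $k$-local generators on qubits, with $\mathfrak g$ simple. If $k=2$ and $n\ge3$, or if $2^n>C(k,2)$, then*
$$\dim\mathfrak g\in\Big\{n(2n+1),\ (n+1)(2n+1),\ \tfrac{d(d-1)}2,\ \tfrac{d(d+1)}2,\ d^2-1\Big\}.$$

This bears directly on barren plateaus. For $U$ Haar random in $e^{\mathfrak g}$ and $iO\in\mathfrak g$, the variance of ${\rm Tr}[U\rho U^\dagger O]$ is at most ${\rm Tr}[O^2]/\dim\mathfrak g$ [1, 2]. Under the assumptions of Corollary 2, it is therefore at most $2\|O\|^2/(d-1)$ unless the circuit is free-fermionic.

## V. Arbitrary gate sets

We now consider any set of $k$-local unitaries, finite or infinite. Let $G\subseteq\mathbb U(d)$ be the closed group generated by these gates and the global phases. The following theorem is proved in Appendix F.

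**Theorem 3.** *For every $k$ there is $n_0(k)$ such that, for every set of $k$-local gates on $n\ge n_0(k)$ qubits, at least one of the following holds.*

1. *$G$ has a proper nonzero invariant subspace.*
2. *$G$ permutes the summands of a nontrivial orthogonal decomposition of $\mathcal H$.*
3. *$G$ preserves a nontrivial tensor factorization of $\mathcal H$, possibly permuting the factors.*
4. *$G$ is conjugate to a subgroup of the Clifford group.*
5. *$G$ is conjugate to a subgroup of the matchgate group.*
6. *$G$ is conjugate to $\mathbb U(1)\mathbb{SO}(d)$, $\mathbb U(1)\mathbb O(d)$, $\mathbb U(1)\mathbb{SP}(d/2)$ or $\mathbb U(d)$.*
7. *Up to phases, $G$ is $A_{d+1}$ or $S_{d+1}$, permuting the vertices of a regular simplex.*

The first three cases contain, respectively, circuits with a conserved quantity, classical reversible circuits and non-entangling circuits. Cases 1–6 all occur. We have not been able to decide whether case 7 occurs for large $n$. It is excluded whenever $G$ is infinite modulo phases or contains two anticommuting elements.

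Discrete gates require new arguments, since an involution has two eigenvalues in every representation. We use two other consequences of locality. A group generated by $j$ gates is supported on at most $jk$ qubits. Moreover, the trace of a finite-order element with small support is divisible by a large power of two.

## VI. Conclusions

We have shown that the unitary, orthogonal, symplectic and free-fermionic algebras are the only unbounded building blocks of symmetry-free parametrized local circuits. In this sense, the symplectic circuits of Ref. [3] complete the list. For arbitrary gate sets that preserve no decomposition, one must add only Clifford circuits and, possibly, the simplex groups.

Besides the simplex case, two questions remain open. We do not classify circuits with symmetries, whose sectors can carry other representations. In addition, our equivalences are global changes of basis. Deciding when these have short circuits would help turn the classification into a statement about classical simulability.

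## Appendix A: Spectra of local generators

For a Hermitian operator $h$ on $V$, the *frequency* of an eigenvalue is its multiplicity divided by $\dim V$. Let ${\rm den}(h)$ be the least common denominator of the frequencies.

**Lemma 1.** *Write a $k$-local generator as $H=\sum_i h_i$ according to Eq. (1). Then $\prod_i{\rm den}(h_i)$ divides $q^k$. In particular, each $h_i$ has at most $q^k$ distinct eigenvalues, and its frequencies are multiples of $q^{-k}$.*

*Proof.* Encode the spectrum of $h$ as $\sum_x{\rm mult}(x)[x]$ in the group ring $\mathbb Z[\mathbb R]$. The element of $H$ is the product of those of the $h_i$. Since $\mathbb F_p[\mathbb R]$ has no zero divisors, the greatest common divisor of the coefficients is multiplicative. As ${\rm den}(h)$ is $\dim V$ divided by this divisor, we get $\prod_i{\rm den}(h_i)={\rm den}(H)$. Locality implies that ${\rm den}(H)$ divides $q^k$. ∎

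Let $V_\lambda$ be the irreducible representation of a simple algebra with highest weight $\lambda$. We denote simple roots by $\alpha_j$ and fundamental weights by $\omega_c$. Let $\delta_j(\lambda)$ be the coefficient of $\alpha_j$ in the difference between the highest and lowest weights. It is additive in $\lambda$, and $\delta_j(\omega_c)\ge1$. We conjugate a nonzero Hermitian element $h$ into the dominant chamber and set $J=\{j:\alpha_j(h)>0\}$. The following is a variant of Proposition 2.4 of Ref. [17].

**Lemma 2.** *On $V_\lambda$, the operator $h$ has at least $1+\sum_{j\in J}\delta_j(\lambda)$ distinct eigenvalues.*

*Proof.* The highest and lowest weights are joined by a chain of weights whose steps subtract simple roots. The eigenvalue drops at every step by an $\alpha_j$ with $j\in J$. ∎

We write $m=\lfloor r/2\rfloor$. To avoid repetitions, we take $m\geq3$ for $\mathfrak{sp}(m)$, and $r=5$ or $r\ge7$ for $\mathfrak{so}(r)$. For $\mathfrak{so}(r)$, we let $\sigma$ denote a spin weight and reserve $\omega_c$ for the other fundamental weights. The tables in Ref. [22] give:

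| Algebra and node $j$ | $\delta_j(\omega_c)$ | $\delta_j(\sigma)$ |
|---|---|---|
| $\mathfrak{su}(r)$ | $\min(j,r-j,c,r-c)$ | |
| $\mathfrak{sp}(m)$, $j<m$ | $2\min(j,c)$ | |
| $\mathfrak{sp}(m)$, $j=m$ | $c$ | |
| $\mathfrak{so}(2m)$, $j\in\{m-1,m\}$ | $c$ | $\ge\lfloor(m-1)/2\rfloor$ |
| $\mathfrak{so}(r)$, all other cases | $2\min(j,c)$ | $j$ |
| $G_2,F_4,E_6,E_7$ | $\ge2$ | |
| $E_8$ | $\ge4$ | |

## Appendix B: Proof of Theorem 1

Fix a factor with representation $V_\lambda$, and let $h$ be a nonzero component of a generator in it. Then $\dim V_\lambda$ is a power of two, the frequencies of $h$ are multiples of $1/4$, and $\sum_{j\in J}\delta_j(\lambda)\le3$.

By Kummer's theorem, a prime power dividing $\binom Mc$ is at most $M$. Consequently,
$$\binom Mc\ \text{has an odd prime factor for }2\le c\le M-2. \tag{B1}$$

### 1. Fundamental weights

For $\mathfrak{su}(r)$ and $\mathfrak{so}(r)$, Eq. (B1) leaves only standard representations.

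For $\mathfrak{sp}(m)$, put $M=r+2$, so that $\dim V_{\omega_c}=\binom Mc(M-2c)/M$. When $c=2$, this has the odd factor $r+1$. When $c\geq3$, its $2$-part is at most $M(M-2c)/2$. It could be a power of two only if $\binom Mc\le M^2/2$, which fails because $M\ge\max(8,2c+2)$.

The algebra $E_8$ is excluded by the table. The fundamental dimensions of the other exceptional algebras are 7, 14 for $G_2$; 26, 52, 273, 1274 for $F_4$; 27, 78, 351, 2925 for $E_6$; and 56, 133, 912, 1539, 8645, 27664, 365750 for $E_7$. None is a power of two.

### 2. Other weights

Now $\delta_j(\lambda)\geq2$ for all $j$. Hence $J=\{j\}$ is a single node, $\delta_j(\lambda)\in\{2,3\}$, and the algebra is classical.

*The algebra $\mathfrak{su}(r)$ with $j\in\{1,r-1\}$.* Here $h$ is an affine function of a rank-one projector on $\mathbb C^r$. The Young diagram has $\ell\in\{2,3\}$ columns, of lengths $c_1\ge\dots\ge c_\ell$. Put $z_i=c_i+\ell-i$ and $M=r+\ell-1$. Weyl's formula reads
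$$\dim V_\lambda=\prod_{i<i'}(z_i-z_{i'})\prod_{i=1}^{\ell}\frac{(r+i-1)!}{z_i!\,(M-z_i)!}.$$
The extreme eigenspaces of $h$ are the $\mathfrak{u}(r-1)$ representations with columns $c_i-1$ and $c_i$, respectively. Their frequencies are
$$p_+=\prod_i\frac{z_i}{r+i-1},\qquad p_-=\prod_i\frac{M-z_i}{r+i-1}.$$
We bound $p_+p_-$ using $z_i(M-z_i)\le M^2/4$.

If $\ell=3$, there are four eigenvalues and $p_\pm=1/4$. The bound gives $M^2\ge2(M-1)(M-2)$, so $M\le5$. For $M=5$ we would need $z_1z_2z_3=15$ with all $z_i\le4$, which is impossible. The case $M=4$ is spin $3/2$.

If $\ell=2$ and one of $p_\pm$ is $1/2$, then $M^2\geq2(M-1)^2$. This forces $r=2$ and dimension three. Otherwise $p_\pm=1/4$, so $z_1+z_2=M$ and $(z_1-z_2)^2=M$. The dimension is $\binom M{z_2}^2/\sqrt M$, and it is at most $M^2$ if it is a power of two. For $M\ge9$ we have $3\le z_2\le M/2$, and this bound fails. The case $M=4$ is the adjoint representation of $\mathfrak{su}(3)$.

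*The algebra $\mathfrak{su}(r)$ with $2\le j\le r-2$.* Up to duality, $\lambda$ is $2\omega_1$, $3\omega_1$, $2\omega_1+\omega_{r-1}$, $\omega_1+\omega_{r-1}$, or $\omega_1+\omega_c$ with $2\le c\le r-2$. The respective dimensions are
$$\binom{r+1}2,\quad\binom{r+2}3,\quad(r+2)\binom r2,\quad r^2-1,\quad c\binom{r+1}{c+1}.$$
None is a power of two for $r\ge4$.

*The algebra $\mathfrak{sp}(m)$.* We must have $j=m$ and $\lambda\in\{2\omega_1,3\omega_1,\omega_1+\omega_2\}$. The dimensions are $\binom{r+1}2$, $\binom{r+2}3$ and $16\binom{m+1}3$. Only the last can be a power of two, namely $64$ for $m=3$. Its top eigenspace is the eight-dimensional representation of $\mathfrak u(3)$, whose frequency $1/8$ is too small.

*The algebra $\mathfrak{so}(r)$.* First suppose that $r=2m\ge10$ and $j\in\{m-1,m\}$. Then $\lambda$ is $2\omega_1$, $3\omega_1$, $\omega_1+\omega_2$ or $\omega_1+\sigma$. The dimensions
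$$\frac{(r-1)(r+2)}2,\quad\frac{r(r-1)(r+4)}6,\quad16\binom{m+1}3,\quad(r-1)2^{m-1}$$
all have an odd prime factor.

In every other case we may take $j=1$, using triality when $r=8$. Up to the sign of its last coordinate, $\lambda$ is either $(1^c,0^{m-c})$ with $c\geq2$, or $((3/2)^c,(1/2)^{m-c})$ with $c\geq1$. The first has dimension $\binom rc$ or half of it, and is excluded by Eq. (B1). The second has dimension $[\binom rc-\binom r{c-1}]\dim V_\sigma$. Its top eigenspace is the representation of the same form with $(r,c)$ replaced by $(r-2,c-1)$. The corresponding frequency is
$$\frac{c(r-c+1)}{2r(r-1)}\le\frac{(r+1)^2}{8r(r-1)}<\frac14 .$$

### 3. The two remaining representations

We are left with the adjoint of $\mathfrak{su}(3)$ and with spin $3/2$. In both cases, every nonzero component $h$ of a generator has ${\rm den}(h)=4$. By Lemma 1, the generator then equals $h$. It acts on exactly two qubits.

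Consider rank-one projectors $P=|u\rangle\langle u|$ on qubits $a,b$ and $Q=|v\rangle\langle v|$ on qubits $b,c$, with $a\neq c$. Let $\kappa(P,Q)$ be the geometric mean of the singular values of $P:{\rm ran}\,Q\to{\rm ran}\,P$. Viewing $u$ and $v$ as $2\times2$ matrices, this map is $(\bar uv)^T\otimes\mathbb 1$. Therefore
$$\kappa(P,Q)^2=|\det u|\,|\det v|. \tag{B2}$$

In the adjoint case, choose two non-commuting generators. They are multiples of ${\rm ad}\,|e\rangle\langle e|$ and ${\rm ad}\,|f\rangle\langle f|$, with $0<\gamma=|\langle e|f\rangle|<1$. Let $P_\pm$ and $Q_\pm$ project onto the eigenvalues $\pm1$ of these two operators. The range of $P_+$ consists of the matrices $|e\rangle\langle w|$ with $w\perp e$, and that of $P_-$ consists of their adjoints.

The overlaps of $P_+$ with $Q_+$, and of $P_-$ with $Q_-$, have singular values $\gamma$ and $\gamma^2$. The overlap of $P_+$ with $Q_-$ is singular, as one sees by taking $w\perp e,f$. If the generators acted on the same pair, all singular values of an overlap would be equal. If they shared one qubit, Eq. (B2) would give
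$$0\neq\kappa(P_+,Q_+)\kappa(P_-,Q_-)=\kappa(P_+,Q_-)\kappa(P_-,Q_+)=0 .$$
Hence this representation does not occur.

In the spin-$3/2$ case, suppose that two non-commuting generators share exactly one qubit. The squared overlaps of their eigenvectors form a doubly stochastic $4\times4$ matrix. It has rank one by Eq. (B2), so all its entries are equal. However, its first row has the form $(x^3,3x^2y,3xy^2,y^3)$ with $x+y=1$, a contradiction.

Commuting elements of $\mathfrak{su}(2)$ are proportional, so all generators in this factor act on a single pair. They generate its full matrix algebra. The other generators commute with them and thus act trivially on that pair. ∎

## Appendix C: Proof of Proposition 1

In this appendix, $c$ and $C$ denote positive constants that depend only on $q$ and $A$.

For $\mathfrak{su}(r)$, shift the highest weight $\lambda\in\mathbb Z^r$ so that a median entry is zero. Its positive and negative entries define partitions $\mu$ and $\nu$, each with at most $r/2$ rows. Put $\sigma=0$, $x_i^0=-i$ and $x_i=x_i^0+\lambda_i$.

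For the other algebras, apply a diagram automorphism if needed and write $\lambda=\sigma+\mu$. Here $\mu$ is a partition and $\sigma$ is $0$ or $(\frac12,\dots,\frac12)$. Put $\nu=\emptyset$, $x_i^0=R-i$ and $x_i=x_i^0+\mu_i$ for $i\le m$. The number $2R$ is $r$ for $\mathfrak{so}(r)$ with $\sigma=0$, is $r+1$ when $\sigma\ne0$, and is $r+2$ for $\mathfrak{sp}(m)$.

Weyl's formula becomes
$$E:=\frac{\dim V_\lambda}{\dim V_\sigma}=\frac{W(x)}{W(x^0)}.$$
For $\mathfrak{su}(r)$, we have $W(x)=\prod_{i<j}(x_i-x_j)$. Otherwise, $W(x)=\prod_{i<j}(x_i-x_j)(x_i+x_j)\prod_i(2x_i)^\epsilon$, where $\epsilon=0$ for $\mathfrak{so}(2m)$ and $\epsilon=1$ in the other cases. Every factor of $W(x)$ is a positive integer and is at least the corresponding factor of $W(x^0)$.

Let $T=\lceil r^{2/3}\rceil$, and let $s$ count the cells of $\mu$ and $\nu$ that lie in their top-left $T\times T$ boxes. We compare the size of $E$ with its $p$-adic valuations.

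### 1. A lower bound on $E$

Let $\pi$ be a partition with at most $M/2$ rows and with $s_\pi$ cells in its $T\times T$ box. Then
$$\sum_{i<j\le M}\log\Big(1+\frac{\pi_i-\pi_j}{j-i}\Big)\ge\frac{s_\pi}2\log\frac M{2T}. \tag{C1}$$
To see this, truncate the rows at length $T$, keep only pairs with $j-i\ge T$, and use $\log(1+y)\ge y/2$ on $[0,1]$. A column of length $b$ adds one to $\pi_i-\pi_j$ whenever $i$ is among its last $\min(b,T)$ rows and $T\le j-i\le M/2$. Summing these contributions gives Eq. (C1).

For $\mathfrak{su}(r)$, apply Eq. (C1) to $\mu$ and to $\nu$ with $M=r$. For the other algebras, put $w=\mu_{\lceil m/2\rceil}$ and apply it to $\pi_i=\max(\mu_i-w,0)$ with $M=m$. We have $s\le s_\pi+T\min(w,T)$. The factors $x_i+x_j$ with $i<j\le m/2$ also give $\log E\ge c\,r\min(w,r)$. In all cases,
$$\log E\ge c\,s\log r. \tag{C2}$$

The bound on $\dim V$ now implies $s\le Cr$. Let $t$ be the total number of diagonal cells of $\mu$ and $\nu$. Since $s<T^2$, we have $t^2\le2s$, so $t\le C\sqrt r$.

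We also have $\mu_1,\nu_1\le r^C$. Indeed, at least $r/3$ factors $x_1-x_j$ exceed their base values by a ratio of at least $(\mu_1-t)/r$, and the same argument applies to $\nu$.

### 2. An upper bound on the valuations

The set $X=\{x_i\}$ is obtained from the progression $X^0=\{x_i^0\}$ by deleting a set $Y$ and adding a set $Z$, each of size $t$. A diagonal cell with arm $a$ and leg $b$ adds a point at distance $a+1$ beyond one end of $X^0$. It deletes the point at distance $b$ inside that end. We give these points the depths $a+1$ and $b+1$, and denote the depth of $u$ by $a_u$. Since $t\le T/2$,
$$\sum_{u\in Y\cup Z}\min(a_u,T)\le4s. \tag{C3}$$

Fix a prime power $P$. Let $e(P)$ be the number of factors of $W(x)$ divisible by $P$, minus that number for $W(x^0)$. Let $N(S,S')$ count the pairs $(u,v)\in S\times S'$ with $P\mid u-v$. For $\mathfrak{so}$ and $\mathfrak{sp}$, add the number of pairs with $P\mid u+v$. Then
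$$e(P)\le t+\tfrac12\big[N(X,X)-N(X^0,X^0)\big].$$
The number $N(\{u\},X^0)$ varies by at most two with $u$. By bilinearity, the bracket is at most $4t+N(Y,Y)+N(Z,Z)$.

The points of $Y$ of depth at most $a$ lie in two progressions of $a$ consecutive values, and likewise for $Z$. Charging each pair to its deeper point gives
$$e(P)\le Ct+C\sum_u\min(t,a_u/P).$$
All factors of $W$ are at most $r^C$, so only $C\log r$ powers of a prime $p$ contribute. Summing over them and using Eq. (C3), we find
$$v_p(E)\le Ct\log r+C\sum_u\min(t\log r,a_u)\le C(\sqrt s\log r+s).$$
Only primes $p\le q$ occur in $E$. Equation (C2) therefore yields
$$c\,s\log r\le C(\sqrt s\log r+s).$$
Thus $s$ is bounded for large $r$. In particular $s<T$, so $s=|\mu|+|\nu|$.

### 3. Diagrams of bounded size

Fix one of the finitely many remaining pairs $(\mu,\nu)$, and suppose that $s\ge2$. Let $\ell\geq2$ bound their numbers of rows. Up to a rational constant independent of $r$, Weyl's formula for $\mathfrak{su}(r)$ is
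$$E\propto\prod_{i\le\ell}\frac{(r-\ell-i+\mu_i)!\,(r-\ell-i+\nu_i)!}{(r-\ell-i)!^2}\prod_{i,j\le\ell}\frac{r+1-i-j+\mu_i+\nu_j}{r+1-i-j}.$$
For the other algebras it is
$$E\propto\prod_{i\le\ell}\frac{(2R-\ell-1-i+\mu_i)!}{(2R-\ell-1-i)!}\prod_{i\le j\le\ell}\frac{2R-i-j+\mu_i+\mu_j}{2R-i-j},$$
where the terms $i=j$ are included only when $2R=r$.

In both cases $E\propto\prod_a(r+a)^{e_a}$, with integers $a$ and $\sum_ae_a=s$. The largest linear factor is the first numerator of the second product, and it appears exactly once. Since $s\ge2$, there are therefore two different integers $a,a'$ with positive exponents.

A sufficiently large prime dividing $r+a$ divides neither the constant nor any other linear factor, so it would occur in $E$. Hence $r+a$ and $r+a'$ have all their prime factors in a fixed finite set. By Pólya's theorem [23], only finitely many pairs of such integers have a given nonzero difference. This bounds $r$.

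For large $r$ we thus have $s\le1$, which gives the stated list. ∎

## Appendix D: Proof of Theorem 2

Put $D=q^k$, fix a factor $V_\lambda$, and let $h$ be a nonzero component of a generator. By Lemmas 1 and 2, $\delta_j(\lambda)<D$ for $j\in J$. Thus $\lambda$ is a sum of fewer than $D$ fundamental weights. This bounds $\dim V_\lambda$ when the rank is bounded.

For a classical algebra of large rank, it gives $\dim V_\lambda\le2^{rD}$. Since $\dim V_\lambda$ divides $q^n$, Proposition 1 applies.

It remains to exclude the vector-spinor. For large $r$, the table in Appendix A shows that any $j\in J$ satisfies $j<D$. The top eigenspace of $h$ lies in that of the $j$-th fundamental coweight. The latter is $\mathbb C^j$ tensored with a spin or half-spin representation of $\mathfrak{so}(r-2j)$. Its frequency is $j2^{-j}/(r-1)$, which is below $1/D$ for large $r$. This contradicts Lemma 1. ∎

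## Appendix E: Two lemmas on compact matrix groups

From now on, generated groups are understood to be closed. For a finite group $K\subset\mathbb U(r)$, let $A(K)$ be the normal subgroup generated by the elements with $\|g-\mathbb 1\|<1/2$ in operator norm.

This subgroup is abelian, by a classical argument of Frobenius. For two such elements, the bound $\|[g,h]-\mathbb 1\|\le2\|g-\mathbb 1\|\|h-\mathbb 1\|$ on group commutators forces the sequence $[g,[g,\dots,[g,h]]]$ to reach $\mathbb 1$. If $g$ commutes with $[g,h]$, then it commutes with $hgh^{-1}$. Since $h$ sends no nonzero vector to an orthogonal one, it must then preserve the eigenspaces of $g$. Backward induction gives $[g,h]=\mathbb 1$.

Polynomial bounds of the following kind were obtained in Ref. [24]. We give a direct proof of the estimate that we need.

**Lemma 3.** *Let $L\subseteq\mathbb{SU}(r)$ be compact, connected and irreducible, with simple Lie algebra. Every generating set of $L$ has a generating subset of size $O(r\log r)$.*

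*Proof.* We add generators one at a time, and call the current group $K$.

Suppose that $K$ is finite and $A(K)$ is scalar. For $r\geq71$, the group $K$ has an abelian subgroup of index at most $(r+1)!$ [25], and smaller $r$ are covered by an embedding. Diagonalize this subgroup and divide the unit circle into 13 equal arcs. Two elements whose diagonal entries lie in the same arcs differ by an element of $A(K)$. Hence $\log|K|=O(r\log r)$. Adding a generator outside $K$ at least doubles its order, so this stage ends within $O(r\log r)$ steps.

Suppose next that $K$ is finite and $A(K)$ has several joint eigenspaces. Since $L$ is connected and irreducible, some generator fails to permute them. Adding it either makes $K$ infinite or strictly refines these eigenspaces. This can happen at most $r$ times.

Once $K$ is infinite, its identity component $K^\circ$ is nontrivial. If $K^\circ\ne L$, some generator fails to normalize $K^\circ$, and adding it enlarges the identity component. Chains of closed connected subgroups of $\mathbb{SU}(r)$ have length $O(r)$ [26]. ∎

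**Lemma 4.** *Let $K\subseteq\mathbb U(b)$ be compact and irreducible, and not a finite $2$-group. Then $K$ contains an element $g$ of odd prime-power order with ${\rm rank}(g-\mathbb 1)\ge\sqrt b/32$.*

*Proof.* If $K$ is infinite, then $K^\circ$ fixes no nonzero vector. Its zero-weight space is therefore spanned by the images of the weight spaces $-\alpha$ under the root vectors for $\alpha$. It has dimension at most $b/2$. Elements of $3$-power order are dense in a maximal torus, so one of them has ${\rm rank}(g-\mathbb 1)\ge b/2$.

If $K$ is finite, take a nontrivial Sylow $p$-subgroup $P$ with $p$ odd. Let $u$ be the largest rank of $g-\mathbb 1$ on $P$, and let $F$ be the orthogonal complement of the fixed space of $P$. Averaging traces over $P$ gives $\dim F\le2u$. By Schur's lemma, the mean of ${\rm Tr}[\Pi_F\Pi_{xF}]$ over $x\in K$ is $(\dim F)^2/b$, where $\Pi$ denotes an orthogonal projector. If $u<\sqrt b/32$, some $x$ therefore satisfies
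$$\|\Pi_F\Pi_{xF}\|<1/16 .$$
In particular, $F\cap xF=0$.

For $g\in P$ and $h\in P'=xPx^{-1}$, this gives $\|gh-hg\|<1/2$. The images of $P$ and $P'$ in $K/A(K)$ are thus commuting Sylow subgroups, so they coincide. Write a nontrivial $h\in P'$ as $h=ga$, with $g\in P$ and $a\in A(K)$. The $p$-part of $A(K)$ lies in $P$, so we may assume that $a$ has order prime to $p$.

The elements $g$ and $h$ permute the joint eigenspaces of $A(K)$ in the same way. A nontrivial cycle has length at least three. On its span, $g-\mathbb 1$ and $h-\mathbb 1$ both have rank at least two thirds of the dimension, contradicting $F\cap xF=0$. Hence $g$ commutes with $a$. This forces $a=\mathbb 1$ and $h=g$, which gives the same contradiction. ∎

## Appendix F: Proof of Theorem 3

Assume that cases 1–3 fail, and put $\bar G=G/\mathbb U(1)$. Below, "bounded" means bounded in terms of $k$.

We will use the following observation. If $U$ has finite order and is supported on $s$ qubits, then
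$$2^{s-n}\,{\rm Tr}\,U\ \text{is an algebraic integer.} \tag{F1}$$
This number is nonzero if the order of $U$ is a power of an odd prime $p$, since it is congruent to $2^s$ modulo a prime above $p$. Recall also that a nonzero algebraic integer has a Galois conjugate of modulus at least one.

### 1. Reduction to a simple group

A closed normal subgroup of $G$ has only one isotypic component, as cases 1 and 2 fail. It is then scalar or irreducible, as case 3 fails.

If $\bar G$ is infinite, let $\bar L$ be its identity component. Otherwise, let $\bar L$ be a minimal normal subgroup. The preimage of $\bar L$ is irreducible.

If $\bar L$ is finite and abelian, it is elementary abelian with a nondegenerate commutator form. Its preimage is then conjugate to the Pauli group with phases, and case 4 holds. Otherwise, $\bar L$ is a product of nonabelian simple groups. These define a tensor factorization permuted by $G$, so there is only one of them. By Schur's lemma, $\bar G/\bar L$ embeds in ${\rm Out}(\bar L)$.

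Choose at most $\log_2|\bar G/\bar L|$ gates that generate this quotient, and let $B$ be their joint support. We take coset representatives supported on $B$. Schreier's lemma then gives generators of $\bar L$, each supported on $B$ and at most $k$ further qubits. For connected or alternating $\bar L$, the quotient has order at most six, so these generators are $4k$-local.

### 2. The candidates

Suppose that $\bar L$ is connected. Apply Lemma 3 to its defining representation, or to its adjoint representation if it is exceptional, and let $r$ be the dimension. A generating set of the irreducible group $\bar L$ must touch every qubit. Hence $n=O(kr\log r)$.

For large $n$, the group is therefore classical of large rank, and Proposition 1 applies. Defining representations give case 6. Spin representations give case 5, because the outer automorphism for even $r$ exchanges the two half-spin representations. Only the vector-spinor remains, with $r=2^a+1$.

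Suppose instead that $\bar L$ is finite. By Refs. [19–21], apart from finitely many exceptions, an irreducible representation of degree $2^n$ of a finite quasisimple group is one of the following:

- (a) the Steinberg representation of a group of Lie type in characteristic two;
- (b) a representation of ${\rm SL}_2(Q)$, with $Q$ odd, of degree $Q\pm1$ or $(Q\pm1)/2$;
- (c) the simplex representation of $A_{d+1}$;
- (d) a basic spin representation of $2.A_{r+1}$;
- (e) one of the two representations of $2.A_{r+1}$ belonging to the spin character labeled $(r,1)$, with $r=2^a+1$.

Type (c) gives case 7. Type (d) is the restriction of a spin or half-spin representation along $A_{r+1}\subset\mathbb{SO}(r)$, where $r\in\{2n+1,2n+2\}$. For odd $r$, all of $S_{r+1}$ embeds in $\mathbb{SO}(r)$ after a twist by the sign. For even $r$, odd permutations exchange the two basic spin representations, so $\bar G=\bar L$. Both possibilities give case 5.

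We now show that $n$ is bounded for all the other candidates.

### 3. The vector-spinor and type (e)

Here $\bar L\subseteq\mathbb{SO}(r)$ is irreducible on $\mathbb C^r$, and $r=2^a+1$.

Let $K\subseteq\bar L$ have an irreducible subspace $W\neq\mathbb C^r$. Adding at most two of our generators produces an irreducible subspace of larger dimension. Indeed, if the isotypic component of $W$ is proper, we add a generator that does not preserve it. Otherwise $\mathbb C^r=W\otimes\mathbb C^l$. The $l\times l$ blocks of the generators then generate the full matrix algebra, and we add generators containing two non-commuting blocks.

Start from the trivial group and a line. Repeat this step until $K$ no longer acts on $W$ as a finite $2$-group. Before that point, $\dim W$ runs through increasing powers of two, none of which equals $r$. The process thus stops after $i\le a+1$ steps, with $\dim W>2^{i-1}$. The final group is supported on $s\le8ki$ qubits.

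Apply Lemma 4 on $W$ and lift the resulting element to $K$. We obtain $g$ of odd prime-power order, with nonzero rotation angles $\theta_1,\dots,\theta_u$ satisfying
$$2u\ge2^{(i-1)/2}/32. \tag{F2}$$
We represent $g$ on $\mathcal H$ by its odd-order lift to the double cover.

In the vector-spinor representation, the normalized trace of $g$ is
$$\pm\frac{2^a-\beta}{2^a}\prod_{j=1}^u\cos\frac{\theta_j}2,\qquad\beta=\sum_{j=1}^u(2-2\cos\theta_j). \tag{F3}$$
The two characters of type (e) sum to the restricted vector-spinor character, and they agree except on $r$-cycles [27]. Thus Eq. (F3) also holds for them unless $g$ is an $r$-cycle. In that exceptional case, column orthogonality bounds every conjugate of the trace by $\sqrt{2r}$. Equation (F1) gives $2^{n-s}\le\sqrt{2r}$. Since $n\ge2^{a-1}$ and $s\le8k(a+1)$, this bounds $a$.

In all other cases, each $2\cos(\theta_j/2)$ is an algebraic unit. Hence
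$$\gamma=2^{s-u-a}(2^a-\beta)$$
is a nonzero algebraic integer. The conjugates of $\beta$ lie in $(0,4u]\subseteq(0,2^{a+1}]$. Those of $\gamma$ therefore have modulus at most $2^{s-u}$, which implies $u\le s$.

It follows that $2^{s-u}-\gamma=2^{s-u-a}\beta$ is also a nonzero algebraic integer. Its conjugates are at most $2^{s-a+1}$, so $a\le s+1$. Finally, $u\le8ki$ and Eq. (F2) bound $i$. This bounds $a$, and hence $n$.

### 4. Type (b)

For types (a) and (b), we have $|{\rm Out}(\bar L)|=O(n)$ and thus $|B|=O(k\log n)$. We use the fact that, over any field, every generating set of the $r\times r$ matrix algebra has a generating subset of size at most $2r-1$ [28].

The group ${\rm PSL}_2(Q)$ has an absolutely irreducible three-dimensional representation over $\mathbb F_Q$. At most five of our generators already act absolutely irreducibly in it. They cannot generate a $2$-group, whose irreducible degrees in odd characteristic are powers of two.

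We obtain an element of odd prime order supported on $s=O(k\log n)$ qubits. Its centralizer in ${\rm SL}_2(Q)$ has order at most $2Q$. Column orthogonality and Eq. (F1) give
$$2^{n-s}\le\sqrt{2Q}\le2^{n/2+2},$$
so $n$ is bounded.

### 5. Type (a)

Write $n=f|\Phi^+|$, where $\Phi$ is the root system and $2^f$ is the field parameter. The number $f$ is a half-integer for Suzuki and Ree groups. Lift $\bar L$ to an absolutely irreducible matrix group of dimension $r$ in characteristic two. We use the natural module for classical groups, and a module with $r\le248$ otherwise.

At most $2r-1$ lifted generators produce an absolutely irreducible subgroup $K$. Its image is supported on
$$s\le2kr+O(k\log n)$$
qubits. Since $K$ is irreducible in characteristic two, it has no nontrivial normal $2$-subgroup. In particular, it contains a nonscalar element of odd order.

For $g\in K$ of odd order, the Steinberg character is $\pm2^{\,n-fN_g}$, where $N_g$ counts the positive roots that are nontrivial on $g$ [29]. Equation (F1) implies
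$$fN_g\le s. \tag{F4}$$
If $r$ is bounded, a nonscalar $g$ gives $f=O(k\log n)$, and this bounds $n$.

We may therefore assume that the group is classical and $r$ is large. Let $\nu(g)$ be the codimension of the largest eigenspace of $g$. At least $r\nu(g)$ ordered pairs of weights take different values on $g$. In the symplectic and orthogonal cases, at most $2\nu(g)$ of these pairs consist of opposite weights. Each remaining pair has a root as its difference, and each root arises at most twice. Hence
$$N_g\ge(r-2)\nu(g)/4.$$
As $n\le fr^2$, Eq. (F4) bounds $f$. It also gives $\nu(g)\le\nu$ for all odd-order $g\in K$, with $\nu$ bounded.

Assume that $r>3\nu$, and let $P\subseteq K$ have odd order. The eigenvalue of largest multiplicity defines a homomorphism $P\to\mathbb F_{4^f}^\times$. Averaging the Brauer character shows that its kernel fixes a subspace of codimension at most $2\nu$. The kernel therefore embeds in ${\rm GL}_{2\nu}(4^f)$, so $|P|$ is bounded.

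It follows that a Sylow $2$-subgroup of $K$ has bounded index. Its normal core is trivial, so $|K|$ is bounded. Absolute irreducibility gives $r^2\le|K|$, which bounds $r$ and hence $n$. ∎
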